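\documentclass{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Optimal placement of Dirac sources]{Optimal placement of many Dirac sources in fractional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a tracking problem for the spectral fractional Laplacian in which both the locations and the amplitudes of $\ell$ Dirac sources are optimized. The domain is a convex polytope of dimension $d\in\{2,3\}$, the order is $s\in(d/4,1)$, and the desired state is generated by a finite measure $\mu$ whose absolutely continuous part has density $f$. Without regularization, we prove that $\ell^{2s/d}$ times the least $L^2$ error converges to $\mathfrak c\|f\|_{L^\tau}$, where $\tau=2d/(d+4s)$. If $f\neq0$, the optimal sources have a limiting density proportional to $|f|^\tau$. The constant $\mathfrak c$ depends only on $d$ and $s$, and we bound it explicitly from both sides. If $\mu$ is a nonzero function that is continuous up to the boundary, the optimal sources are separated at the scale $\ell^{-1/d}$ and their amplitudes are $\mathcal O(1/\ell)$. For a fixed positive regularization parameter, nonnegative amplitudes, and a nonzero, nonnegative, continuous, and compactly supported $\mu=f$, we obtain a two-term expansion of the optimal cost. The limiting density is then proportional to $f$.
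\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $d\in\{2,3\}$, fix $s\in(\tfrac d4,1)$, and let $(-\Delta)^s$ be the spectral power of the Dirichlet Laplacian on a bounded, open, convex polytope $\Omega\subset\R^d$. A set $\calD\subset\Omega$ of $\ell$ points and a vector of amplitudes $\mathbf q=\{q_z\}_{z\in\calD}$ produce a state $u$ through
\begin{equation}\label{eq:state}
 (-\Delta)^s u=\sum_{z\in\calD}q_z\delta_z\quad\text{in }\Omega.
\end{equation}
For $u_\Omega\in L^2(\Omega)$ and $\alpha\geq0$, their cost is
\begin{equation}\label{eq:cost}
 J(\calD,\mathbf q)\coloneqq\frac12\|u-u_\Omega\|_{L^2(\Omega)}^2+\frac\alpha2\sum_{z\in\calD}q_z^2 .
\end{equation}
Ot\'arola and Salgado \cite{OS}, building on \cite{OS0}, analyzed and discretized the minimization of $J$ over a box of amplitudes, with $\alpha>0$ and $\calD$ prescribed. Here $\calD$ is a control as well. We ask how small the cost can be made with many sources, where they must be placed, and how strong they are.

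We assume that $u_\Omega=(-\Delta)^{-s}\mu$ for a finite measure $\mu$, denote by $f$ the density of the absolutely continuous part of $\mu$, and set
\begin{equation}\label{eq:exponents}
 \beta\coloneqq\frac{2s}{d}\in(\tfrac12,1),\qquad
 \gamma\coloneqq2s-\frac d2\in(0,1),\qquad
 \tau\coloneqq\frac{2}{1+2\beta}=\frac{2d}{d+4s}.
\end{equation}
We prove three results.
\begin{enumerate}
\item Let $\alpha=0$, with amplitudes of arbitrary size and sign. Then
\[
 \lim_{\ell\to\infty}\ell^{\beta}\min_{\calD,\mathbf q}\|u-u_\Omega\|_{L^2(\Omega)}=\mathfrak c\,\|f\|_{L^\tau(\Omega)} .
\]
If $f\neq0$, every asymptotically optimal sequence of configurations has limiting density proportional to $|f|^\tau$ (Theorem~\ref{thm:asymptotics}).
\item If, in addition, $\mu=f\in C(\bar\Omega)\setminus\{0\}$ and $\ell$ is large, then the sources of every minimizer are at least $c\ell^{-1/d}$ apart and have amplitudes at most $C/\ell$ in modulus. Both orders are attained where $|f|$ is bounded away from zero (Theorem~\ref{thm:local}).
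\item Let $\alpha>0$ be fixed, let the amplitudes lie in $[0,b]$ with $b>0$, and let $\mu=f\in C_c(\Omega)$ be nonnegative with mass $m>0$. Then
\[
 \inf_{\calD,\mathbf q}J=\frac{\alpha m^2}{2\ell}+\frac{\mathfrak c_+^2}{2}\Big(\frac m\ell\Big)^{2\beta}\int_\Omega f^{2-2\beta}\dd x+o(\ell^{-2\beta}),
\]
and the limiting density is $f/m$ (Theorem~\ref{thm:regularized}). Regularization thus changes the optimal distribution of the sources.
\end{enumerate}
The constants $\mathfrak c\le\mathfrak c_+$ depend only on $d$ and $s$. We do not determine them, but Theorem~\ref{thm:constants} encloses both between explicit bounds whose ratio tends to one as $s\downarrow d/4$.

The tracking error equals the worst-case error of a cubature rule for $\mu$ in a Sobolev space of order $2s$. For such problems the rate $\ell^{-\beta}$ is classical \cite{Brandolini,Ritter}, and the exponent $\tau$ appears in the upper bounds of DeVore and Ron \cite{DeVoreRon}. Exact asymptotics go back to Sacks and Ylvisaker \cite{SY} in one dimension, and to Sobolev's school for integer orders \cite{Polovinkin,SV}; our order $2s$ lies strictly between $1$ and $2$. The closest work is that of Stein \cite{Stein}. For isotropic random fields in the plane, he found the asymptotically best rules among those whose nodes are locally lattices, and conjectured that they are best among all rules. Our first result gives the asymptotic law over all rules, and leaves only the value of one universal constant open. The first two results are counterparts of Zador's theorem \cite{GL} and of Gruber's separation theorem \cite{Gruber} in quantization, where the cost splits over Voronoi cells. The size of optimal weights is studied in \cite{KKS}, where the bounds depend on the separation of the nodes.

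The third result concerns nearly equal charges that interact through a kernel with singular part $-|x-y|^{4s-d}$. Two-sided bounds of the correct order for such kernels were recently proved in \cite{CFFM}. The expansions of Petrache and Serfaty \cite{PS} cover Riesz exponents in $[d-2,d)$, whereas ours is $d-4s<d-2$.

\section{Notation and preliminaries}
\label{sec:notation}

Constants hidden in $\lesssim$, $\gtrsim$, and $\eqsim$ may depend on the data of the problem, but never on $\ell$, on the sources, or on the size of an auxiliary ball or cube. The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The space of finite signed measures on $\Omega$ is $\calM(\Omega)$, with total variation norm $\|\cdot\|_{\calM}$. We identify an integrable function with the measure of which it is the density.

\subsection{The spectral fractional Laplacian}

Let $A$ be the Dirichlet realization of $-\Delta$ in $L^2(\Omega)$. We equip $\V\coloneqq D(A^s)$ with $(\phi,\psi)_\V\coloneqq(A^s\phi,A^s\psi)$, so that the norm of $\V'$ is $\|\nu\|_*=\|A^{-s}\nu\|$. If $\nu$ is the right-hand side of \eqref{eq:state}, then $u=A^{-s}\nu$ and
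\[
 \|u-u_\Omega\|=\|\nu-\mu\|_* .
\]
By convexity, $\V=H^{2s}(\Omega)\cap H^1_0(\Omega)$ with equivalent norms; see \cite[Section 2]{OS}. The embedding of this space into $C^{0,\gamma}(\bar\Omega)$ gives
\begin{equation}\label{eq:holder}
 \|\delta_x-\delta_y\|_*\lesssim|x-y|^\gamma\quad\forall x,y\in\bar\Omega,
 \qquad \|\chi\|_*\lesssim\|\chi\|_{\calM}\quad\forall\chi\in\calM(\Omega),
\end{equation}
where $\delta_y=0$ in $\V'$ if $y\in\partial\Omega$. Since $\frac d2<2s<\frac d2+1$, extension to $\R^d$ and the Hardy inequality of \cite{Yafaev} yield
\begin{equation}\label{eq:hardy}
 \int_\Omega\frac{|\phi(y)-\phi(z)|^2}{|y-z|^{4s}}\dd y\lesssim\|\phi\|_\V^2
 \qquad\forall\phi\in\V,\ z\in\Omega .
\end{equation}
Finally, $(\phi,\psi)_\V$ is a constant multiple of $\int_0^\infty((I-e^{-tA})^2\phi,\psi)\,t^{-1-2s}\dd t$, and the kernel of $e^{-tA}$ lies between zero and the Gaussian kernel. Hence, for $\phi,\psi\in\V$ with disjoint supports,
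\begin{equation}\label{eq:offdiagonal}
 |(\phi,\psi)_\V|\lesssim\int_\Omega\int_\Omega\frac{|\phi(x)|\,|\psi(y)|}{|x-y|^{d+4s}}\dd x\dd y .
\end{equation}

We shall compare $\|\cdot\|_*$ with its periodic counterpart. For a measure $\chi$ on an open cube $Q$ of side $t$, let
\[
 [\chi]_Q^2\coloneqq t^{2\gamma}\sum_{k\in\mathbb Z^d\setminus\{0\}}|2\pi k|^{-4s}\Big|\int_Qe^{-2\pi ik\cdot x/t}\dd\chi(x)\Big|^2 .
\]
Equivalently, if $B$ is the periodic realization of $-\Delta$ on $Q$, then $[\chi]_Q$ is the supremum of $\int\phi\dd\chi$ over all $\phi\in D(B^s)$ with zero mean and $\|B^s\phi\|\le1$. This seminorm vanishes on constants. Splitting the sum at $|k|=t/|x-y|$ gives the first of the bounds
\begin{equation}\label{eq:holder_periodic}
 [\delta_x-\delta_y]_Q\lesssim|x-y|^\gamma,\qquad[\chi]_Q\lesssim t^\gamma\|\chi\|_{\calM}=|Q|^{\beta-1/2}\|\chi\|_{\calM}.
\end{equation}

\begin{lemma}[commutator estimate]\label{lem:commutator}
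Let each of $A_1,A_2$ be either $A$ or the periodic realization of $-\Delta$ on an open parallelepiped. Let $\zeta\in C_c^\infty(\R^d)$ and, unless $A_1=A_2=A$, assume that its support lies in both underlying open sets. If $|D^j\zeta|\lesssim r^{-j}$ for $j=0,1,2$, then $\zeta D(A_2^s)\subset D(A_1^s)$, and $T\coloneqq A_1^s\zeta-\zeta A_2^s$ satisfies
\[
 \|T\phi\|\lesssim r^{1-2s}\|\nabla\phi\|+r^{-2s}\|\phi\|\qquad\forall\phi\in D(A_2^s).
\]
In particular, $T:D(A_2^s)\to L^2$ is compact.
\end{lemma}
\begin{proof}
Let $\phi\in D(A_2)$. Then $\zeta\phi\in D(A_1)$, and Duhamel's formula reads
\[
 \zeta e^{-tA_2}\phi-e^{-tA_1}(\zeta\phi)
 =-\int_0^te^{-(t-t')A_1}(2\nabla\zeta\cdot\nabla+\Delta\zeta)\,e^{-t'A_2}\phi\dd t' .
\]
The norm of the left-hand side is thus bounded by a multiple of each of $t(r^{-1}\|\nabla\phi\|+r^{-2}\|\phi\|)$ and $\|\phi\|$. Up to a constant, $T\phi$ is the integral of the left-hand side against $t^{-1-s}\dd t$. We use the first bound for $t<r^2$ and the second for $t>r^2$. Since $2s>1$, the space $D(A_2^s)$ embeds compactly into $H^1$, and the assertions follow by density.
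\end{proof}

\subsection{Rounding of measures}

For $w>0$, we call a measure \emph{$w$-quantized} if it is a finite sum of terms $w\delta_z$, with repetitions allowed. In the next result, $(K,\tn{\cdot})$ is either $(\Omega,\|\cdot\|_*)$ or $(Q,[\cdot]_Q)$, and $t$ is the diameter of $K$. The proof applies the dependent rounding of Srinivasan \cite{Srinivasan} on a dyadic tree.

\begin{lemma}[rounding]\label{lem:rounding}
Let $\lambda\ge0$ be a measure on $K$ with mass $nw$, where $n\in\mathbb N$. There is a $w$-quantized measure $\nu$ on $K$ with the same mass such that
\begin{equation}\label{eq:rounding}
 \tn{\nu-\lambda}\lesssim t^\gamma n^{-\beta}\lambda(K)=t^\gamma w^\beta\lambda(K)^{1-\beta}.
\end{equation}
If $\lambda\le\nu_0$ for a $w$-quantized $\nu_0$, we can have $\nu\le\nu_0$. If $\lambda$ is fixed and is supported in a compact Lebesgue null subset of $K$, the error is $o(n^{-\beta})$ as $n\to\infty$.
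\end{lemma}
\begin{proof}
By \eqref{eq:holder} or \eqref{eq:holder_periodic}, $\lambda$ is a limit of finitely supported nonnegative measures that have the same mass and are carried by $\supp\lambda$. We may therefore assume that its support is finite.

Call an atom \emph{fractional} if its mass is not in $w\mathbb Z$. Let $z,z'$ be fractional atoms whose masses, divided by $w$, have fractional parts $x,y$. A \emph{transfer} adds $wY(\delta_z-\delta_{z'})$ to the measure, where $Y$ is a random variable with mean zero that takes the two values $\min\{1-x,y\}$ and $-\min\{x,1-y\}$. At least one of the two atoms ceases to be fractional, neither mass crosses a multiple of $w$, and $\mathbb EY^2\le xy$.

Enclose $K$ in a half-open cube of side $2t$ and subdivide it dyadically. We begin with a generation in which no cube contains two atoms and move to coarser ones. In each cube $P$ we make transfers until at most one fractional atom is left. At most $2^d$ transfers are needed. The mass of $P$ is still $\lambda(P)$ at this stage, so $xy\le\min\{1,\lambda(P)/w\}$. The total mass is $nw$, so the final measure $\nu$ has no fractional atom. Moreover, $\lambda\le\nu_0$ implies $\nu\le\nu_0$.

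The transfers are martingale differences. If $N_j\le2^{jd}$ cubes of generation $j$ meet $\supp\lambda$, it follows that
\[
 \mathbb E\tn{\nu-\lambda}^2\lesssim t^{2\gamma}w^2\sum_{j\ge0}2^{-2\gamma j}\min\{N_j,n\}\lesssim t^{2\gamma}w^2n^{2-2\beta},
\]
because $0<2\gamma<d$. This proves \eqref{eq:rounding}. For a compact null support and any $\epsilon>0$, we have $N_j\le\epsilon2^{jd}$ for large $j$. The sum is then at most $C_\epsilon+C\epsilon^{2\gamma/d}n^{2-2\beta}$, which proves the last assertion.
\end{proof}

We can apply the lemma to the positive and negative parts of a signed measure $\chi$. For each real $n\geq2$, this gives a measure $\nu$ with at most $n$ atoms and
\begin{equation}\label{eq:crude}
 \nu(K)=\chi(K),\qquad\tn{\nu-\chi}\lesssim t^\gamma n^{-\beta}\|\chi\|_{\calM}.
\end{equation}

\section{Fractional diffusion under periodic point sources}
\label{sec:periodic}

\begin{definition}[patterns and their energy]
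A \emph{pattern} $\sigma$ consists of a lattice $\Lambda\subset\R^d$ of covolume one, points $z_1,\dots,z_N\in\R^d$, not necessarily distinct, and real weights $q_1,\dots,q_N$ with sum one. For $k$ in the dual lattice $\Lambda^*$, let $\hat\sigma(k)\coloneqq\sum_nq_ne^{-2\pi ik\cdot z_n}$, and set
\[
 \calE(\sigma)\coloneqq N^\beta\Big(\sum_{k\in\Lambda^*\setminus\{0\}}|2\pi k|^{-4s}|\hat\sigma(k)|^2\Big)^{1/2}.
\]
We define $\mathfrak c$ as the infimum of $\calE$ over all patterns, and $\mathfrak c_+$ as its infimum over the patterns with equal weights.
\end{definition}

If $\nu$ is a sum of at most $N$ weighted Dirac measures in a cube $Q$ and has mass $F|Q|$, then scaling gives
\begin{equation}\label{eq:cell}
 [\nu]_Q\ge\mathfrak c\,|F|\,|Q|^{1/2+\beta}N^{-\beta}.
\end{equation}
If $\nu$ is $w$-quantized, we can take $N=F|Q|/w$ equal weights and obtain
\begin{equation}\label{eq:cell_plus}
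 [\nu]_Q\ge\mathfrak c_+F^{1-\beta}|Q|^{1/2}w^\beta .
\end{equation}

Lower bounds for $\mathfrak c$ must allow weights of both signs. We combine the rank argument of Vyb\'iral \cite{Vybiral} with the averaging of Cassels and Montgomery \cite{Montgomery}. Let $\omega_d$ be the volume of the unit ball of $\R^d$.

\begin{theorem}[bounds for the constants]\label{thm:constants}
For every lattice $\Lambda$ of covolume one,
\begin{equation}\label{eq:constants}
 \frac{\sqrt\pi\,\omega_d^{2\beta}\,\Gamma(2s+1+\frac d2)}
 {(4\pi)^{4s}(2\beta-1)\,\Gamma(2s+\frac12)\,\Gamma(1+\frac d2)}
 \le\mathfrak c^2\le\mathfrak c_+^2\le\sum_{k\in\Lambda^*\setminus\{0\}}|2\pi k|^{-4s}.
\end{equation}
The ratio of the outer terms tends to one as $s\downarrow d/4$.
\end{theorem}
\begin{proof}
The last inequality is the case $N=1$ of the definition. For the first one, take any pattern, with lattice $\Lambda$, and a finite set $S\subset\Lambda^*$. The Hermitian matrix $(\hat\sigma(k-k'))_{k,k'\in S}$ has rank at most $N$ and trace $\#S$. The Cauchy--Schwarz inequality for its nonzero eigenvalues gives
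\[
 \sum_{k,k'\in S,\ k\ne k'}|\hat\sigma(k-k')|^2\ge\frac{(\#S)^2}{N}-\#S .
\]
Choose $S=\Lambda^*\cap B_R(y)$ and average over $y$ in a cell of $\Lambda^*$. By Jensen's inequality,
\begin{equation}\label{eq:averaged}
 \sum_{k\ne0}|B_R(0)\cap B_R(k)|\,|\hat\sigma(k)|^2\ge\Big(\frac{\omega_d^2R^{2d}}N-\omega_dR^d\Big)_+ .
\end{equation}
We integrate against $R^{-1-d-4s}\dd R$ over $(0,\infty)$. The right-hand side gives $\omega_d^{1+2\beta}N^{-2\beta}/(4s(2\beta-1))$. For $|k|<2R$, the volume on the left is $2\omega_{d-1}R^d\int_{|k|/(2R)}^1(1-x^2)^{(d-1)/2}\dd x$. In terms of the Beta function $\mathrm B$, the left-hand side therefore gives
\[
 \frac{2^{4s}\omega_{d-1}}{4s}\,\mathrm B\big(2s+\tfrac12,\tfrac{d+1}2\big)\sum_{k\ne0}|k|^{-4s}|\hat\sigma(k)|^2 .
\]
Since $\omega_d=\omega_{d-1}\mathrm B(\frac12,\frac{d+1}2)$, this proves \eqref{eq:constants}. As $s\downarrow d/4$, both outer terms are asymptotic to $(2\pi)^{-d}\omega_d/(2\beta-1)$. This follows from the duplication formula for the first, and from counting lattice points for the last.
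\end{proof}

The next two results pass from periodic problems to $\Omega$ and back. For a pattern $\sigma$ and $h>0$, let
\[
 \sigma_h\coloneqq h^d\sum_{y\in\Lambda}\sum_{n=1}^Nq_n\delta_{h(z_n+y)} .
\]
We fix $L$ so large that $\bar\Omega$ lies in a translate of an open fundamental parallelepiped of $L\Lambda$, and call $h$ \emph{admissible} if $L/h\in\mathbb N$. The ratio of consecutive admissible values tends to one as $h\to0$.

\begin{proposition}[modulated patterns]\label{prop:patterns}
Let $\{g_j\}\subset C_c^\infty(\Omega)$ be a finite family with disjoint supports, and let $\rho_j>0$. Let $c_j$ and admissible $h_j$ depend on $\ell$, with $c_j\to1$ and $Nh_j^{-d}/\ell\to\rho_j$. Then $\chi_\ell\coloneqq\ell^\beta\sum_jc_jg_j(\sigma_{h_j}-1)$ converges weakly to zero in $\V'$, and
\[
 \lim_{\ell\to\infty}\|\chi_\ell\|_*^2=\calE(\sigma)^2\sum_j\rho_j^{-2\beta}\|g_j\|^2 .
\]
\end{proposition}
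\begin{proof}
Let $B$ be the periodic realization of $-\Delta$ on the parallelepiped above, and set $W_h(x)\coloneqq\sum_{k\ne0}|2\pi k|^{-2s}\hat\sigma(k)e^{2\pi ik\cdot x/h}$. This is a rescaled periodic $L^2$ function with zero mean. Thus $W_h\rightharpoonup0$ and $\|g_jW_h\|\to N^{-\beta}\calE(\sigma)\|g_j\|$ as $h\to0$. For admissible $h$ and $\phi\in\V$, we have
\[
 h^{-2s}\langle g_j(\sigma_h-1),\phi\rangle=(W_h,B^s(g_j\phi))=(g_jW_h,A^s\phi)+(W_h,T\phi),
\]
where $T=B^sg_j-g_jA^s$ is compact by Lemma~\ref{lem:commutator}. The last term tends to zero uniformly for $\|\phi\|_\V\le1$. Since $\ell^\beta h_j^{2s}\to(N/\rho_j)^\beta$, we conclude that $A^{-s}\chi_\ell-\sum_j(N/\rho_j)^\beta g_jW_{h_j}\to0$ in $L^2(\Omega)$. Both assertions follow.
\end{proof}

\begin{proposition}[localization]\label{prop:localization}
Let $\{\xi_\ell\}\subset\calM(\Omega)$ be bounded in $\V'$. There exist a subsequence, functions $\psi_\ell$ with $\|\psi_\ell\|_{L^\infty(\Omega)}=o(\ell^\beta)$, and a measure $\mathfrak e\ge0$ on $\bar\Omega$ with $\mathfrak e(\bar\Omega)\le\liminf\|\xi_\ell\|_*^2$ such that, along the subsequence,
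\[
 \limsup_{\ell\to\infty}\,[\zeta(\xi_\ell-\psi_\ell)]_Q^2\le\mathfrak e(\bar Q),
 \qquad\langle\xi_\ell-\psi_\ell,\zeta\rangle\to0
\]
for every open cube $Q\subset\Omega$ and every $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$.
\end{proposition}
\begin{proof}
Take a subsequence that realizes the lower limit and converges weakly to some $\xi\in\V'$. As $L^\infty(\Omega)$ is dense in $\V'$, there are $\psi_\ell\to\xi$ with $\|\psi_\ell\|_{L^\infty(\Omega)}=o(\ell^\beta)$. Then $v_\ell\coloneqq A^{-s}(\xi_\ell-\psi_\ell)\rightharpoonup0$ in $L^2(\Omega)$, and $\lim\|v_\ell\|^2=\lim\|\xi_\ell\|_*^2-\|\xi\|_*^2$. Let $\mathfrak e$ be the weak$^*$ limit of a further subsequence of $v_\ell^2$. If $B$ is the periodic realization of $-\Delta$ on $Q$ and $\phi\in D(B^s)$, then
\[
 \langle\xi_\ell-\psi_\ell,\zeta\phi\rangle=(v_\ell,A^s(\zeta\phi))=(\zeta v_\ell,B^s\phi)+(v_\ell,T\phi),
\]
with $T=A^s\zeta-\zeta B^s$ compact. Hence $[\zeta(\xi_\ell-\psi_\ell)]_Q\le\|v_\ell\|_{L^2(Q)}+o(1)$.
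\end{proof}

\section{The optimal placement problem}
\label{sec:placement}

In this section $\alpha=0$ and the amplitudes are unconstrained. Let $\Sigma_\ell$ be the set of real linear combinations of at most $\ell$ Dirac measures in $\Omega$. The least tracking error is
\begin{equation}\label{eq:min}
 e_\ell(\mu)\coloneqq\inf\{\|\nu-\mu\|_*:\nu\in\Sigma_\ell\}.
\end{equation}

\subsection{Existence of an optimal configuration}

Along a minimizing sequence, sources might collide or approach $\partial\Omega$ while their amplitudes diverge. We show that this cannot produce a dipole. Fix $\eta\in C_c^\infty(B_2(0))$ with $0\le\eta\le1$ and $\eta=1$ on $B_1(0)$, and set $\eta_{x,r}(y)\coloneqq\eta((y-x)/r)$.

\begin{theorem}[existence]\label{thm:existence}
For every $\mu\in\calM(\Omega)$, the infimum in \eqref{eq:min} is attained.
\end{theorem}
\begin{proof}
We may assume that a minimizing sequence converges weakly to some $\nu\in\V'$, and that its supports converge to a set $Z\subset\bar\Omega$ of at most $\ell$ points. Let $\phi$ be a finite sum of eigenfunctions of $A$ that vanishes on $Z$. Then $\Delta\phi$ is bounded and, since $\Omega$ is convex, $\phi$ is Lipschitz. For $z\in Z$ and $r\le1$, we thus have $\|\eta_{z,r}\phi\|\lesssim r^{d/2+1}$ and $\|A(\eta_{z,r}\phi)\|\lesssim r^{d/2-1}$. Interpolation gives $\|\eta_{z,r}\phi\|_\V\lesssim r^{1-\gamma}\to0$ as $r\to0$.

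For small $r$, the function $\phi-\sum_{z\in Z}\eta_{z,r}\phi$ vanishes near $Z$, so $\nu$ annihilates it. Hence $\langle\nu,\phi\rangle=0$. It follows that $\nu$ agrees with a linear combination of $\{\delta_z\}_{z\in Z}$ on the span of the eigenfunctions, which is dense in $\V$. Therefore $\nu\in\Sigma_\ell$, and $\nu$ is optimal by weak lower semicontinuity.
\end{proof}

\subsection{The optimal error and the distribution of the sources}

\begin{theorem}[exact asymptotics]\label{thm:asymptotics}
Let $\mu\in\calM(\Omega)$, and let $f$ be the density of its absolutely continuous part. Then
\begin{equation}\label{eq:asymptotics}
 \lim_{\ell\to\infty}\ell^\beta e_\ell(\mu)=\mathfrak c\,\|f\|_{L^\tau(\Omega)} .
\end{equation}
If $f\ne0$, and $\nu_\ell\in\Sigma_\ell$ has support $\calD_\ell$ and satisfies $\|\nu_\ell-\mu\|_*/e_\ell(\mu)\to1$, then
\begin{equation}\label{eq:density}
 \frac1\ell\sum_{z\in\calD_\ell}\delta_z\overset{*}{\rightharpoonup}\frac{|f|^\tau}{\int_\Omega|f|^\tau\dd x}\qquad\text{in }C(\bar\Omega)' .
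\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: Upper bound.} Fix a pattern $\sigma$ and $\epsilon\in(0,\frac12)$. Choose finitely many disjoint open cubes $Q_j\subset\Omega$, numbers $f_j\ne0$, and $\zeta_j\in C_c^\infty(Q_j)$ with $0\le\zeta_j\le1$, so that $\bar f\coloneqq\sum_jf_j\mathbf 1_{Q_j}$ and $g\coloneqq\sum_jf_j\zeta_j$ are within $\epsilon$ of $f$ in $L^1(\Omega)$. If $f=0$, take no cubes. We apply Proposition~\ref{prop:patterns} with
\[
 g_j=f_j\zeta_j,\qquad c_j=1,\qquad\rho_j=(1-2\epsilon)\,|f_j|^\tau\Big/\!\int_\Omega|\bar f|^\tau\dd x .
\]
The measure $\sum_jg_j\sigma_{h_j}$ has at most $(1-2\epsilon+o(1))\ell$ atoms. Since $2-2\beta\tau=\tau$, its distance to $g$ in $\V'$ is at most
\[
 \big(\calE(\sigma)(1-2\epsilon)^{-\beta}\|\bar f\|_{L^\tau(\Omega)}+o(1)\big)\ell^{-\beta}.
\]
By inner regularity, $\mu-g$ is the sum of a measure of norm at most $2\epsilon$ and a measure with compact null support. Lemma~\ref{lem:rounding} and \eqref{eq:crude} approximate it with at most $\epsilon\ell$ atoms and error at most $(C\epsilon^{1-\beta}+o(1))\ell^{-\beta}$. We add the two approximations, let $\ell\to\infty$ and then $\epsilon\to0$, and take the infimum over $\sigma$. This gives $\limsup\ell^\beta e_\ell(\mu)\le\mathfrak c\|f\|_{L^\tau(\Omega)}$.

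\emph{Step 2: Lower bound.} Let $\nu_\ell\in\Sigma_\ell$ have support $\calD_\ell$, and suppose that $\xi_\ell\coloneqq\ell^\beta(\nu_\ell-\mu)$ is bounded in $\V'$. Consider a subsequence along which $\ell^{-1}\sum_{z\in\calD_\ell}\delta_z\overset{*}{\rightharpoonup}\varrho$, and let $\rho$ be the density of the absolutely continuous part of $\varrho$. We claim that, along this subsequence,
\begin{equation}\label{eq:liminf}
 \liminf\|\xi_\ell\|_*^2\ge\mathfrak c^2\int_{\{f\ne0\}}f^2\rho^{-2\beta}\dd x .
\end{equation}

We use the blow-up method of \cite{FM}. Let $\psi_\ell$ and $\mathfrak e$ be given by Proposition~\ref{prop:localization}, and let $\mathfrak e'$ be the density of the absolutely continuous part of $\mathfrak e$. For almost every $x\in\Omega$, as the cube $Q$ centered at $x$ shrinks,
\[
 \frac{|\mu-f(x)|(Q)}{|Q|}\to0,\qquad
 \frac{\varrho(\bar Q)}{|Q|}\to\rho(x),\qquad
 \frac{\mathfrak e(\bar Q)}{|Q|}\to\mathfrak e'(x).
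\]
Fix such an $x$ and $\epsilon>0$. For $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$, consider the measure on $Q$
\[
 \lambda_\ell\coloneqq f(x)+\ell^{-\beta}\zeta(\xi_\ell-\psi_\ell)=\zeta\nu_\ell+\chi_\ell,
 \qquad\chi_\ell\coloneqq f(x)-\zeta\mu-\ell^{-\beta}\zeta\psi_\ell .
\]
Its mass tends to $f(x)|Q|$, and $\limsup\ell^\beta[\lambda_\ell]_Q\le\mathfrak e(\bar Q)^{1/2}$.

If $Q$ is small and $\zeta$ is close enough to $1$ in $L^1(Q)$, then $\|\chi_\ell\|_{\calM}\le\epsilon|Q|$ for large $\ell$. By \eqref{eq:crude}, we can replace $\chi_\ell$ by a measure with the same mass and at most $\epsilon\ell|Q|$ atoms, with an error at most $C\epsilon^{1-\beta}|Q|^{1/2}\ell^{-\beta}$ in $[\cdot]_Q$. This turns $\lambda_\ell$ into a sum of at most $(\varrho(\bar Q)+\epsilon|Q|+o(1))\ell$ weighted Dirac measures. We apply \eqref{eq:cell} and let $\ell\to\infty$ to obtain
\[
 \mathfrak c\,|f(x)|\Big(\frac{\varrho(\bar Q)}{|Q|}+\epsilon\Big)^{-\beta}
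 \le\Big(\frac{\mathfrak e(\bar Q)}{|Q|}\Big)^{1/2}+C\epsilon^{1-\beta}.
\]
Now shrink $Q$ and then let $\epsilon\to0$. We find $\mathfrak e'\ge\mathfrak c^2f^2\rho^{-2\beta}$ almost everywhere on $\{f\neq0\}$, which proves \eqref{eq:liminf}.

\emph{Step 3: Conclusion.} Since $\mathfrak c>0$, the integral in \eqref{eq:liminf} is finite. H\"older's inequality gives
\[
 \int_\Omega|f|^\tau\dd x\le\Big(\int_{\{f\ne0\}}f^2\rho^{-2\beta}\dd x\Big)^{\tau/2}\Big(\int_{\{f\ne0\}}\rho\dd x\Big)^{1-\tau/2},
\]
and $\varrho(\bar\Omega)\le1$. Together with Step 1, and Step 2 applied to minimizers, this proves \eqref{eq:asymptotics}. For an asymptotically optimal sequence and $f\ne0$, equality must hold throughout. Thus $\rho$ has integral one over $\{f\ne0\}$ and is proportional to $|f|^\tau$ there. This identifies every limit point $\varrho$ and proves \eqref{eq:density}.
\end{proof}

\subsection{Optimality conditions and the spacing of the sources}

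Let now $\mu=f\in L^\infty(\Omega)$. The \emph{adjoint state} of $\nu=\sum_{z\in\calD}q_z\delta_z$ is the function $p\in\V$ such that
\begin{equation}\label{eq:adjoint}
 (p,\phi)_\V=\sum_{z\in\calD}q_z\phi(z)-\int_\Omega f\phi\dd x\qquad\forall\phi\in\V .
\end{equation}
It satisfies $\|p\|_\V=\|\nu-\mu\|_*$ and
\begin{equation}\label{eq:expansion}
 \|\nu+\chi-\mu\|_*^2=\|\nu-\mu\|_*^2+2\langle\chi,p\rangle+\|\chi\|_*^2\qquad\forall\chi\in\V' .
\end{equation}
In particular, the amplitudes are optimal for $\calD$ if and only if $p=0$ on $\calD$. We measure the size of $p$ near $x$ at scale $r$ by
\[
 M(x,r)\coloneqq\int_\Omega\frac{r\,p(y)^2}{(r+|y-x|)^{4s+1}}\dd y .
\]
The next lemma shows that $M$ decays at each source, however the other sources cluster around it. Its proof is a nonlocal version of Widman's hole filling \cite{Widman}.

\begin{lemma}[decay of the adjoint state]\label{lem:decay}
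Let $p$ solve \eqref{eq:adjoint} and vanish on $\calD$. Then
\begin{equation}\label{eq:bump}
 |(p,\eta_{x,r})_\V|\lesssim r^{-\gamma}M(x,r)^{1/2}\qquad\text{if }B_{2r}(x)\subset\Omega .
\end{equation}
Moreover, there is $\vartheta\in(0,1]$ such that
\begin{equation}\label{eq:decay}
 M(z,r)\lesssim(r/h)^\vartheta\big(M(z,h)+h^{d+4s}\big)\qquad\text{if }z\in\calD,\ 0<r\le h .
\end{equation}
The constants and $\vartheta$ depend only on $\Omega$, $s$, and $\|f\|_{L^\infty(\Omega)}$.
\end{lemma}
\begin{proof}
Fix the center $x$ and omit it from the notation. The $L^2$ norm of $p$ on $B_{8r}\cap\Omega$ is at most $Cr^{2s}M(r)^{1/2}$. By \eqref{eq:offdiagonal} and the Cauchy--Schwarz inequality, every $\phi\in\V$ supported in $B_{2r}$ satisfies
\begin{equation}\label{eq:tail}
 |((1-\eta_{4r})p,\phi)_\V|
 \lesssim\|\phi\|_{L^1(\Omega)}\int_{\Omega\setminus B_{4r}}\frac{|p(y)|}{|y-x|^{d+4s}}\dd y
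 \lesssim r^{-2s}M(r)^{1/2}\|\phi\| .
\end{equation}
If $B_{2r}\subset\Omega$, then $\|A^{2s}\eta_r\|\le\|\eta_r\|^{1-s}\|A^2\eta_r\|^s\lesssim r^{d/2-4s}$. The identity $(\eta_{4r}p,\eta_r)_\V=(\eta_{4r}p,A^{2s}\eta_r)$ and \eqref{eq:tail} now give \eqref{eq:bump}.

Next, for arbitrary $r>0$, we bound $X(r)\coloneqq\|\eta_rp\|_\V^2$. Set $g\coloneqq\eta_{4r}p$ and $T\coloneqq A^s\eta_r-\eta_rA^s$. Since $\eta_rg=\eta_rp$, we have
\[
 X(r)=(g,\eta_r^2p)_\V+(Tg,A^s(\eta_rp))-(A^sg,T(\eta_rp)).
\]
The function $\eta_r^2p$ vanishes on $\calD$. Thus \eqref{eq:adjoint} and \eqref{eq:tail} bound the first term by $C(M(r)+r^{d+4s})$. Lemma~\ref{lem:commutator} and interpolation give $\|T\phi\|\le\epsilon\|\phi\|_\V+C_\epsilon r^{-2s}\|\phi\|$ for every $\epsilon>0$. With a small $\epsilon$ and Young's inequality, we obtain
\[
 X(r)\le4^{-d-5}X(4r)+C\big(M(r)+r^{d+4s}\big).
\]
Now $M(4r)\le4M(r)$, and $X(r)=\|p\|_\V^2$ for large $r$. Iteration therefore yields
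\begin{equation}\label{eq:caccioppoli}
 X(r)\lesssim M(r)+r^{d+4s}.
\end{equation}

Finally, let the center be $z\in\calD$, and define
\[
 H(r)\coloneqq\int_\Omega\frac r{r+|y-z|}\,\frac{p(y)^2}{|y-z|^{4s}}\dd y,
\]
which is finite by \eqref{eq:hardy}. A comparison of integrands shows that $M(r)\le H(r)$ and $M(r)\le rH'(r)$. The part of $H(r)$ over $B_r$ is at most $CX(r)$, by \eqref{eq:hardy} applied to $\eta_rp$. The remaining part is at most $2^{4s}M(r)$. By \eqref{eq:caccioppoli}, there is $C_0\ge1$ such that
\[
 H(r)\le C_0\big(M(r)+r^{d+4s}\big)\le C_0\big(rH'(r)+r^{d+4s}\big).
\]
With $\vartheta\coloneqq1/C_0$, this gives $(r^{-\vartheta}H)'\ge-r^{d+4s-1-\vartheta}$. Integration from $r$ to $h$ proves \eqref{eq:decay}.
\end{proof}

For $z\in\calD$, let $r_z$ be the distance from $z$ to $(\calD\setminus\{z\})\cup\partial\Omega$.

\begin{theorem}[spacing and amplitudes]\label{thm:local}
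Let $\mu=f\in C(\bar\Omega)\setminus\{0\}$. For sufficiently large $\ell$, every minimizer $\nu=\sum_{z\in\calD}q_z\delta_z$ of \eqref{eq:min} has exactly $\ell$ atoms, and
\begin{equation}\label{eq:separation}
 r_z\gtrsim\ell^{-1/d},\qquad|q_z|\lesssim\ell^{-1}\qquad\forall z\in\calD .
\end{equation}
Moreover, for each $t>0$ there are $C_t$ and $\ell_t$ such that, for $\ell\ge\ell_t$,
\begin{equation}\label{eq:covering}
 \dist(x,\calD\cup\partial\Omega)\le C_t\ell^{-1/d},\qquad|q_z|\ge(C_t\ell)^{-1}
\end{equation}
for all $x\in\Omega$ with $|f(x)|\ge t$ and all $z\in\calD$ with $|f(z)|\ge t$.
\end{theorem}
\begin{proof}
Since $\nu\ne\mu$, we have $p\ne0$. If $\nu$ had fewer than $\ell$ atoms, \eqref{eq:expansion} would allow us to reduce the error by adding one. Thus it has $\ell$ atoms. Choose $z_0\in\calD$ that minimizes $|q_z|r_z^\gamma$, and set
\[
 \kappa\coloneqq|q_{z_0}|r_{z_0}^\gamma>0,\qquad
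 h\coloneqq\kappa^{1/(d+\gamma)},\qquad
 R(x)\coloneqq\dist\big(x,(\calD\setminus\{z_0\})\cup\partial\Omega\big).
\]
Note that $\kappa^2=h^{d+4s}$. We first work with the scale $h$, and show in Step 3 that $h\eqsim\ell^{-1/d}$.

\emph{Step 1: Moving one source.} For $x\in\Omega$, let $x'$ be a point that realizes the distance $R(x)$. For $a\in\R$, let $\chi\coloneqq a(\delta_x-\delta_{x'})-q_{z_0}(\delta_{z_0}-\delta_{z_0'})$. Then $\nu+\chi\in\Sigma_\ell$ and $\langle\chi,p\rangle=ap(x)$. Optimality, \eqref{eq:expansion}, and \eqref{eq:holder} give
\[
 0\le2ap(x)+C\big(a^2R(x)^{2\gamma}+\kappa^2\big)\qquad\forall a\in\R .
\]
Hence $|p(x)|\lesssim\kappa R(x)^\gamma$. Since $R(y)\le R(x)+|y-x|$, we deduce that
\begin{equation}\label{eq:Mbound}
 M(x,r)\lesssim\kappa^2\qquad\text{if }R(x)\le8r .
\end{equation}

\emph{Step 2: Separation.} For $z\in\calD$ and $r\le r_z/2$, we test \eqref{eq:adjoint} with $\eta_{z,r}$. By \eqref{eq:bump},
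\begin{equation}\label{eq:amplitude}
 |q_z|\,r^\gamma\lesssim M(z,r)^{1/2}+r^{d+\gamma}.
\end{equation}
Suppose that $r_z\le h$. Then $R(z)\le h$, so $M(z,h)\lesssim\kappa^2$. We use \eqref{eq:amplitude} and \eqref{eq:decay} with $r=r_z/2$ to obtain
\[
 \kappa\le|q_z|\,r_z^\gamma\lesssim\kappa\,(r_z/h)^{\vartheta/2}.
\]
Thus $r_z\gtrsim h$ for every $z\in\calD$. The $\ell$ balls $B_{r_z/2}(z)$ are disjoint and lie in $\Omega$, so $h\lesssim\ell^{-1/d}$. For $z\ne z_0$ we have $R(z)=0$, and \eqref{eq:Mbound} and \eqref{eq:amplitude} with $r\eqsim h$ give $|q_z|\lesssim h^d$. The same bound holds for $|q_{z_0}|=\kappa r_{z_0}^{-\gamma}$.

\emph{Step 3: Covering.} Fix $t>0$, and choose $\varepsilon_t>0$ so that $f$ varies by at most $t/2$ over distances up to $\varepsilon_t$. Let $|f(x)|\ge t$ and $R(x)>0$, and set $r\coloneqq\frac14\min\{R(x),\varepsilon_t\}$. The ball $B_{4r}(x)\subset\Omega$ contains no source other than possibly $z_0$. It therefore contains a ball $B_{2r}(y)$ without sources, on which $f$ has one sign and $|f|\ge t/2$. By \eqref{eq:adjoint},
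\begin{equation}\label{eq:hole}
 t\,r^d\lesssim|(p,\eta_{y,r})_\V| .
\end{equation}
Since $\|p\|_\V=e_\ell(\mu)\to0$, the case $4r=\varepsilon_t$ is impossible for large $\ell$. Thus $R(x)=4r$ and $R(y)\le8r$. Now \eqref{eq:bump}, \eqref{eq:Mbound}, and \eqref{eq:hole} give $t\,r^{d+\gamma}\lesssim\kappa$, that is,
\begin{equation}\label{eq:Rbound}
 R(x)\le C_t'h\qquad\text{if }|f(x)|\ge t .
\end{equation}
For some $t>0$, the set $\{|f|\ge t\}$ contains a closed ball inside $\Omega$. As $h\to0$, for large $\ell$ this fixed ball is covered by the $\ell$ closed balls of radius $C_t'h$ centered at the sources. Hence $h\gtrsim\ell^{-1/d}$. This proves \eqref{eq:separation} and the first bound in \eqref{eq:covering}.

Finally, let $z\in\calD$ with $|f(z)|\ge t$, and suppose that $r_z>4C'_{t/2}h$. A point $x$ at distance $2C'_{t/2}h$ from $z$ then has $R(x)\ge2C'_{t/2}h$, and $|f(x)|\ge t/2$ for large $\ell$. This contradicts \eqref{eq:Rbound}. Hence $r_z\le4C'_{t/2}h$, and $|q_z|\ge\kappa r_z^{-\gamma}$ gives the second bound in \eqref{eq:covering}.
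\end{proof}

\begin{remark}[control constraints and small regularization]
Let $f$ be as in Theorem~\ref{thm:local}. By \eqref{eq:separation}, fixed constraints $a\le q_z\le b$ with $a<0<b$ are inactive for large $\ell$. Moreover, the optimal value of \eqref{eq:cost} lies between $\frac12e_\ell(\mu)^2$ and $\frac12e_\ell(\mu)^2+C\alpha/\ell$. The asymptotic error in \eqref{eq:asymptotics} and the density in \eqref{eq:density} therefore persist if $\alpha=o(\ell^{1-2\beta})$.
\end{remark}

\section{The regularized problem}
\label{sec:regularized}

We now fix $\alpha>0$ and $b>0$, and define
\[
 j_\ell\coloneqq\inf\big\{J(\calD,\mathbf q):\calD\subset\Omega,\ \#\calD=\ell,\ \mathbf q\in[0,b]^\ell\big\}.
\]
The regularization term dominates and forces the amplitudes to be nearly equal. The arrangement of the sources at the scale of their spacing enters at the next order.

\begin{theorem}[two-term expansion]\label{thm:regularized}
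Let $\mu=f\in C_c(\Omega)$ be nonnegative, with $m\coloneqq\int_\Omega f\dd x>0$. Then
\begin{equation}\label{eq:two_terms}
 j_\ell=\frac{\alpha m^2}{2\ell}+\frac{\mathfrak c_+^2}2\Big(\frac m\ell\Big)^{2\beta}\int_\Omega f^{2-2\beta}\dd x+o(\ell^{-2\beta}).
\end{equation}
If admissible pairs $(\calD_\ell,\mathbf q_\ell)$ satisfy $J(\calD_\ell,\mathbf q_\ell)\le j_\ell+\mathcal O(\ell^{-2\beta})$, then $\ell^{-1}\sum_{z\in\calD_\ell}\delta_z\overset{*}{\rightharpoonup}f/m$ in $C(\bar\Omega)'$.
\end{theorem}
\begin{proof}
Set $w\coloneqq m/\ell$, and fix $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ on $\supp f$.

\emph{Step 1: Upper bound.} Fix a pattern $\sigma$ with $N$ equal weights. Choose finitely many disjoint open cubes $Q_j$ with $f_j\coloneqq\min_{\bar Q_j}f>0$. Choose $\zeta_j\in C_c^\infty(Q_j)$ with $0\le\zeta_j\le1$ and $\zeta_j=1$ on a closed cube $Q_j'\subset Q_j$. By continuity of $f$, the number $\epsilon\coloneqq m-\sum_jf_j|Q_j'|>0$ can be made arbitrarily small.

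Let $h_j$ be the least admissible value for which $c_j\coloneqq wN/(f_jh_j^d)\le1$. Then $c_j\to1$, and Proposition~\ref{prop:patterns} applies with $g_j=f_j\zeta_j$ and $\rho_j=f_j/m$. The measure
\[
 \lambda_\ell\coloneqq\Big(f-\sum_jc_jg_j\Big)+\sum_jc_jg_j\sigma_{h_j}
\]
is nonnegative, has mass $\langle\lambda_\ell,\varphi\rangle=m+o(\ell^{-\beta})$, and satisfies
\[
 \lim_{\ell\to\infty}\ell^{2\beta}\|\lambda_\ell-f\|_*^2\le\calE(\sigma)^2m^{2\beta}\int_\Omega f^{2-2\beta}\dd x .
\]
Its atoms in $\bigcup_jQ_j'$ form a $w$-quantized measure $\nu_0$ whose mass tends to $m-\epsilon$. We multiply $\lambda_\ell-\nu_0\geq0$ by a factor $1+o(\ell^{-\beta})$ so that its mass becomes $m-\nu_0(\Omega)\in w\mathbb N$. We then round it with Lemma~\ref{lem:rounding} and add $\nu_0$. The result is a sum $\nu$ of exactly $\ell$ terms $w\delta_z$ with
\[
 \|\nu-\lambda_\ell\|_*\le(C\epsilon^{1-\beta}+o(1))\ell^{-\beta}.
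\]
By \eqref{eq:holder}, repeated points can be separated at arbitrarily small cost. For large $\ell$ we have $w\le b$, and the regularization term equals $\alpha m^2/(2\ell)$. Letting $\epsilon\to0$ and taking the infimum over $\sigma$ proves the upper bound in \eqref{eq:two_terms}.

\emph{Step 2: The amplitudes are nearly equal.} Let $J(\calD_\ell,\mathbf q_\ell)\le j_\ell+\mathcal O(\ell^{-2\beta})$, and let $\nu_\ell\ge0$ be the associated measure. We insert $q_z^2\ge(q_z-w\varphi(z))^2+2wq_z\varphi(z)-w^2$ in \eqref{eq:cost} to obtain
\begin{equation}\label{eq:coercive}
 2J(\calD_\ell,\mathbf q_\ell)-\frac{\alpha m^2}\ell
 \ge\|\nu_\ell-f\|_*^2-\frac C\ell\|\nu_\ell-f\|_*+\alpha\sum_{z\in\calD_\ell}(q_z-w\varphi(z))^2 .
\end{equation}
By Step 1, the left-hand side is at most $C\ell^{-2\beta}$. Since $\frac12<\beta<1$, it follows that
\begin{equation}\label{eq:equal}
 \|\nu_\ell-f\|_*\lesssim\ell^{-\beta},\qquad
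 \sum_{z\in\calD_\ell}|q_z-w\varphi(z)|\lesssim\ell^{1/2-\beta}\to0 .
\end{equation}
Every limit point $\varrho$ of $\ell^{-1}\sum_{z\in\calD_\ell}\delta_z$ thus satisfies $m\varphi\varrho=f$. Hence $\varrho\ge f/m$, and equality holds because both have mass one.

\emph{Step 3: Lower bound.} We apply Proposition~\ref{prop:localization} to $\xi_\ell\coloneqq\ell^\beta(\nu_\ell-f)$. Let $x$ be a point with $f(x)>0$ at which $\mathfrak e$ has a density $\mathfrak e'(x)$. Let $\epsilon>0$ and $F\coloneqq f(x)+2\epsilon$. Take a cube $Q$ centered at $x$ so small that $f>0$ and $|f-f(x)|\le\epsilon$ on $\bar Q$. Let $\zeta\in C_c^\infty(Q)$ satisfy $0\le\zeta\le1$ and equal one on an open cube $Q'$ with $|Q\setminus Q'|\le\epsilon|Q|$. On $Q$, consider
\[
 \lambda_\ell\coloneqq F+\ell^{-\beta}\zeta(\xi_\ell-\psi_\ell)=\zeta\nu_\ell+(F-\zeta f-\ell^{-\beta}\zeta\psi_\ell),
 \qquad\nu_0\coloneqq w\sum_{z\in\calD_\ell\cap Q'}\delta_z .
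\]
For large $\ell$, the measure $\lambda_\ell$ is nonnegative. Its mass tends to $F|Q|$, and $\limsup\ell^\beta[\lambda_\ell]_Q\le\mathfrak e(\bar Q)^{1/2}$. The nonnegative measures $\nu_\ell$ converge to $f$ as distributions, so $\limsup\nu_\ell(\bar Q\setminus Q')\lesssim\epsilon|Q|$. With \eqref{eq:equal}, this shows that $\|\lambda_\ell-\nu_0\|_{\calM}\lesssim\epsilon|Q|$ for large $\ell$.

Let $\chi^\pm$ be the positive and negative parts of $\lambda_\ell-\nu_0$. Since $\lambda_\ell\ge0$, we have $\chi^-\le\nu_0$. We scale each part down, removing less than $w$ of its mass, so that this mass becomes a multiple of $w$. Lemma~\ref{lem:rounding} then gives $w$-quantized measures $\nu^\pm$ with $\nu^-\le\nu_0$. Hence $\nu'\coloneqq\nu_0+\nu^+-\nu^-$ is $w$-quantized, its mass tends to $F|Q|$, and
\[
 [\nu'-\lambda_\ell]_Q\lesssim|Q|^{\beta-1/2}\big(w^\beta(\epsilon|Q|)^{1-\beta}+w\big).
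\]
We apply \eqref{eq:cell_plus} to $\nu'$, multiply by $\ell^\beta|Q|^{-1/2}$, and let $\ell\to\infty$ to obtain
\[
 \mathfrak c_+m^\beta F^{1-\beta}\le\Big(\frac{\mathfrak e(\bar Q)}{|Q|}\Big)^{1/2}+C\epsilon^{1-\beta}.
\]
Shrinking $Q$ and letting $\epsilon\to0$ gives $\mathfrak e'\ge\mathfrak c_+^2m^{2\beta}f^{2-2\beta}$ almost everywhere. Consequently,
\[
 \liminf_{\ell\to\infty}\ell^{2\beta}\|\nu_\ell-f\|_*^2\ge\mathfrak c_+^2m^{2\beta}\int_\Omega f^{2-2\beta}\dd x .
\]
We use this in \eqref{eq:coercive} for a sequence with $J(\calD_\ell,\mathbf q_\ell)=j_\ell+o(\ell^{-2\beta})$. Since $\ell^{-1-\beta}=o(\ell^{-2\beta})$, the lower bound in \eqref{eq:two_terms} follows.
\end{proof}

\begin{remark}[on the constants]
The constructions in the upper bounds accept any lattice as a pattern, so \eqref{eq:constants} limits what is lost by arranging the sources locally on a lattice. For $d=2$ and the triangular lattice, the square root of the ratio of the outer terms in \eqref{eq:constants} tends to $1$ as $s\downarrow\frac12$, is approximately $1.041$ at $s=\frac34$, and tends to approximately $1.083$ as $s\uparrow1$. In our setting, Stein's conjecture \cite{Stein} corresponds to the assertion that this lattice attains $\mathfrak c$. We do not prove this, nor that $\mathfrak c=\mathfrak c_+$. We also do not know whether Theorem~\ref{thm:local} holds for a fixed $\alpha>0$.
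\end{remark}

\end{document}
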